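# Generic Stability of Decentralized Multi-Task Q-Learning with Function Approximation for POMDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Stanković, Beko and Stanković proved weak convergence of a belief-based, two-time-scale, consensus Q-learning algorithm, assuming that its iterates are tight. They left its stability open. We prove stability of this algorithm, without projection, for ergodic belief filters and mixing networks that preserve a fixed weighted average in conditional mean. Besides nonsingular feature covariances, we need one nondegeneracy condition, which is necessary and sufficient for stability of the fluid model. Small constant steps give mean-square bounds uniform in time. Polynomially decreasing steps give almost sure boundedness and, for Gibbs targets or under a condition on greedy ties, almost sure convergence to a compact invariant set. We then show that all the conditions on the filter, the ties and the features hold for almost every POMDP with at least two observations, all but countably many discount factors, and almost every feature matrix. An example shows that the iterates can be unbounded at exceptional parameters.**

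## I. Introduction

Off-policy Q-learning with linear function approximation can diverge. Greedy-GQ [2] addresses this with a second, faster recursion. Stanković, Beko and Stanković [1] extended it to networks of agents acting in different *partially observable Markov decision processes* (POMDPs). Each agent weights its update by a Bayesian filter and chooses a target action from its belief. It then averages the *shared* part of its parameter vector with its neighbors and keeps the *task-specific* part.

Theorem 1 of [1] gives weak convergence to ordinary differential equations (ODEs). It assumes tightness of the iterates, [1, (A6)], and nonsingularity of the mean matrices, [1, (A7), (A8)]. It also treats the two time scales separately, with the other variable frozen or at equilibrium. Stability with both types of parameters is left open there.

Other stability results do not cover this algorithm. The analysis in [2] concerns one agent with observed states. The finite-time bounds of [3] use smooth policies and the gradient structure of the update. The recent stability theorem for two-time-scale Markovian recursions [4] requires Lipschitz updates and a stable fluid limit. Boundedness of ordinary Q-learning is obtained in [5] by designing the behavior policy, and the non-Markov Q-learning results of [6] need further conditions, such as covariance dominance.

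Here the update is discontinuous, and the argument identifying it as a subgradient does not apply to belief-based target actions. Nondegeneracy is also harder to verify. With observed states there are finitely many deterministic policies, so generic nonsingularity is a statement about finitely many determinants. With beliefs there is a continuum of greedy policies, and the belief distribution may be singular.

Our contributions are:

a) boundedness and convergence of the *coupled* recursion with shared and task-specific parameters, under a nondegeneracy condition (N) and the assumptions of Section V-A (Theorem 1);

b) the equivalence of (N) with exponential stability of the fluid model (Proposition 1);

c) a proof that (N) holds *generically*, so that for almost every POMDP, discount factor and feature matrix, neither tightness nor nonsingularity needs to be assumed (Theorem 2 and Corollary 1);

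d) an example with unbounded iterates in which the nonsingularity assumptions of [1] hold (Section VI).

We work with finitely many reward values, a fixed filter model, and Gibbs policies with a linear exponent. Our condition on the network weights covers i.i.d. sequences with irreducible mean and all doubly stochastic sequences, but not every correlated sequence allowed by [1, (A4)]. As in [1], the limit is an invariant set. We do not claim convergence to a point.

Several tools are borrowed. The change of variables in (7) is related to the backstepping view of gradient TD [7]. Adding a cross term to an energy is the standard device of hypocoercivity [8]. Conservation of the average in mean appears in [9]. Lemma 1 adapts Furstenberg's argument that stationary measures are proper [10], and Theorem 2 uses Haussler's packing bound [11].

## II. Problem Definition

### A. General Setting

There are $N$ agents with finite state, action, observation and reward sets. Denote the state and action sets by $\mathcal S$ and $\mathcal A$, and put $d=|\mathcal S||\mathcal A|$. We omit the agent index $i$ when possible.

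In the hidden state $s_t$, an agent observes $o_t\sim Y(\cdot|s_t)$ and plays $a_t\sim\pi_b(\cdot|o_t)$. It moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$ and receives $R_{t+1}\sim\varrho(\cdot|s_t,a_t,s_{t+1})$. Let $\mathcal F_t$ be the history of the whole network before step $t$, including $(s_t,o_t)$. The transition laws hold conditionally on $\mathcal F_t$, and we write $E_t=E\{\cdot|\mathcal F_t\}$.

Agent $i$ has a discount factor $\gamma^i\in[0,1)$, a weight $q^i>0$, and features $\phi^i(s,a)\in\mathbb R^p$, $p\le d$. The features are the rows of $\Phi^i\in\mathbb R^{d\times p}$, and the approximate Q-function is $\Phi^i\theta^i$.

### B. Shared and Task-Specific Parameters

Write $\theta^i=(\bar\theta^i,\tilde\theta^i)$, where $\bar\theta^i$ is shared, and $\Theta=(\theta^1,\dots,\theta^N)$. Let $\psi$ be the positive probability vector in (B2) below; in [1], $\psi^i=1/N$. On $\mathbb R^{Np}$ we use the inner product $\langle\Theta,\Theta'\rangle=\sum_i\psi^i\theta^{iT}\theta'^i$ and its norm.

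Let $\mathcal H=\{\Theta:\bar\theta^1=\dots=\bar\theta^N\}$. The orthogonal projection $\Pi$ onto $\mathcal H$ replaces every $\bar\theta^i$ by $\sum_j\psi^j\bar\theta^j$. The disagreement
$$e(\Theta)=\max_{i,j}|\bar\theta^i-\bar\theta^j|$$
is comparable to $|\Theta-\Pi\Theta|$. Throughout, $c$ and $K$ are positive constants that may change from line to line.

## III. HMM Filtering

### A. Belief-based Functions

For $x=(a,R,o)$, put $P_x(j,k)=P(k|j,a)\varrho(R|j,a,k)Y(o|k)$. With $x_t=(a_t,R_{t+1},o_{t+1})$, the joint posterior of $(s_t,s_{t+1})$ and the belief satisfy
$$\xi_t(j,k)\propto v_t(j)P_{x_t}(j,k),\qquad v_{t+1}(k)=\sum_j\xi_t(j,k).\tag{1}$$
The algorithm uses the data $\zeta_t=(a_t,R_{t+1},\xi_t,v_{t+1})$. These lie in a compact space $\mathcal Z$, whose points we write as $\zeta=(a,R,\xi,v)$.

**(B1)** Each agent has a law $\lambda$ on $\mathcal Z$ such that, for every continuous $f$,
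$$\lim_{L\to\infty}\sup_t\Big\|E_t\frac1L\sum_{k=t}^{t+L-1}f(\zeta_k)-\int f\,d\lambda\Big\|_\infty=0.$$

The law $\lambda$ does not depend on $\gamma$ or $\Phi$. Two further properties are used only where stated.

**(T)** *Ties are harmless.* For each $f\in\mathbb R^{\mathcal S}$ and $\lambda$-almost every $\zeta$, if $v^Tf=0$, then $\xi(j,k)f(k)=0$ for all $j,k$.

**(P)** *All pairs are covered.* For all $j,u$, we have $m(j,u):=\int 1_{\{a=u\}}\sum_k\xi(j,k)\,d\lambda>0$.

### B. Regular Models

Call a POMDP *regular* if:

- all entries of $P,\varrho,Y,\pi_b$ are positive;
- every $P_x$ is invertible;
- for some observations $o,o'$, the ratios $Y(o|k)/Y(o'|k)$, $k\in\mathcal S$, are distinct.

With at least two observations, these conditions fail only on the zero sets of finitely many nonzero polynomials. Regular models therefore form an open set of full Lebesgue measure in the product of the parameter simplices.

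*Lemma 1:* (B1), (T) and (P) hold for every regular POMDP. They also hold for a fully observed model with an irreducible state-action chain.

*Proof:* In the fully observed case, $\xi$ and $v$ are point masses, and the assertions follow from ergodicity of finite chains.

Consider a regular model. Positive matrices strictly contract Hilbert's projective metric. Hence, uniformly in $v_t$, the belief $v_{t+l}$ is exponentially close in $l$ to a function of $x_t,\dots,x_{t+l-1}$. The finite chain $(s_t,o_t,x_t)$ is irreducible and aperiodic. This gives (B1), with $\lambda$ the law of $\zeta_0$ in the two-sided stationary process. Stationary beliefs are strictly positive, which gives (P).

For (T), we show that the stationary belief charges no proper subspace. Let $\lambda_g$ be the law of the row vector $v_0$ given $(s_0,o_0)=g$. Given $g$, the pair $(x_0,s_1)$ is independent of $v_0$. Thus, for every subspace $H$,
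$$\lambda_{g'}(H)=\sum_{g,x}\Pr(g,x\,|\,g')\,\lambda_g(HP_x^{-1}).\tag{2}$$
The backward probability $\Pr(g,x|g')$ is positive exactly when $x$ and $g'$ contain the same observation.

Let $l$ be the least dimension of a subspace charged by some $\lambda_g$. Distinct $l$-dimensional subspaces intersect in null sets. So the maximum of $\lambda_g(H)$ over $g$ and $\dim H=l$ is attained, by finitely many pairs.

If $(g',H)$ is a maximizer, then so is every pair $(g,HP_x^{-1})$ with positive weight in (2). The family of subspaces that are maximizers for all $g$ is therefore finite, nonempty, and permuted by every $P_x$.

For $x=(a,R,o)$ and $x'=(a,R,o')$, the matrix $P_{x'}^{-1}P_x$ is diagonal with distinct positive entries. Some power of it fixes each member of the family, so each member is a coordinate subspace. It also contains a strictly positive vector, so it equals $\mathbb R^{\mathcal S}$. ■

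## IV. Algorithm

### A. Local Recursions

For $\zeta\in\mathcal Z$ and $u\in\mathcal A$, define
$$b(\zeta)=R\sum_{j,k}\xi(j,k)\phi(j,a),\qquad C(\zeta)=\sum_{j,k}\xi(j,k)\phi(j,a)\phi(j,a)^T,$$
$$D(\zeta,u)=\sum_{j,k}\xi(j,k)\phi(j,a)[\phi(j,a)-\gamma\phi(k,u)]^T.$$

The target action $u_t$ maximizes
$$u\mapsto\sum_kv(k)\phi(k,u)^T\theta+\sigma G(u)\tag{3}$$
at $(v,\theta,\sigma,G)=(v_{t+1},\theta_t,1,G_t)$. For the *greedy* policy, $G_t=0$, and ties may be broken in any nonanticipating way. For the *Gibbs* policy, the $G_t(u)$ are fresh independent Gumbel variables of scale $1/\kappa$. This samples the softmax, at inverse temperature $\kappa$, of the belief-averaged Q-values.

With $b_t=b(\zeta_t)$, $C_t=C(\zeta_t)$ and $D_t=D(\zeta_t,u_t)$, the algorithm [1, (9)–(13)] is
$$\begin{aligned}h^i_t&=b^i_t-D^i_t\theta^i_t-C^i_tw^i_t,&w^i_{t+1}&=w^i_t+\nu_th^i_t,\\ \theta'^i_t&=\theta^i_t+\mu_tq^i(h^i_t+D^{iT}_tw^i_t),&\bar\theta^i_{t+1}&=\sum_ja^{ij}_t\bar\theta'^j_t,\quad\tilde\theta^i_{t+1}=\tilde\theta'^i_t.\end{aligned}\tag{4}$$
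The matrices $A_t=[a_t^{ij}]$ are row-stochastic. As in the global model of [1], $q^i$ multiplies the whole local increment.

### B. Global Model

Stack the local vectors into $\Theta_t,W_t,b_t$, and the local matrices into block-diagonal $C_t,D_t$. Put $X_t=(\Theta_t,W_t)$, with $X_0$ deterministic, and $\Lambda=\operatorname{diag}(q^iI_p)$. Let $b$ and $C$ be the means of $b(\zeta)$ and $C(\zeta)$ under the laws $\lambda^i$, stacked in the same way.

For $\sigma\in[0,1]$, consider the laws $\pi$ of $(\zeta,G,u)$ under which $(\zeta,G)\sim\lambda^i\otimes\operatorname{law}(G_t)$ and $u$ maximizes (3). Let $\mathcal D^i_\sigma(\theta)$ be the set of the corresponding means $\int D^i(\zeta,u)\,d\pi$. For $y\in\mathcal H$, let $\mathcal D_\sigma(y)$ consist of the block-diagonal matrices with blocks in $\mathcal D^i_\sigma(y^i)$.

These sets are nonempty, convex and uniformly bounded. The mean dynamics involve $\mathcal D_1$. Since $\mathcal D_1(y)=\mathcal D_\sigma(\sigma y)$ for $\sigma>0$, their behavior at infinity involves $\mathcal D_0$.

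For the Gibbs policy, $\mathcal D_1(y)$ is a single matrix. For the greedy policy under (T), $\mathcal D_1(y)y$ is a single vector: apply (T) to $f(k)=[\phi(k,u)-\phi(k,u')]^T\theta$ for each pair $u,u'$. In either case we can define
$$F(y)=\mathcal D_1(y)y,\qquad w^*(y)=C^{-1}(b-F(y)),$$
and the slow mean dynamics
$$\dot y\in\mathcal G(y):=\{\Pi\Lambda D^Tw^*(y):D\in\mathcal D_1(y)\}.\tag{5}$$
When $\psi^i=1/N$ and ties have probability zero, this is the ODE [1, (19), (20)], with $q^i$ kept in both equations.

## V. Convergence Analysis

### A. Consensus Part; Assumptions

Let $\mathcal F_t^+$ extend $\mathcal F_t$ by everything generated at step $t$ before $A_t$. For a stochastic matrix $A$, let $\operatorname{dob}(A)=\frac12\max_{i,j}\sum_k|a^{ik}-a^{jk}|$ be its Dobrushin coefficient.

**(B2)** There is a positive probability vector $\psi$ with $\psi^TE\{A_t|\mathcal F_t^+\}=\psi^T$ for all $t$.

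**(B3)** There are $t_0$ and $p_0>0$ with $E_t\operatorname{dob}(A_{t+t_0-1}\cdots A_t)\le1-p_0$ for all $t$.

**(B4)** Every $C^i$ is nonsingular.

**(N)** $Dy\ne0$ for all nonzero $y\in\mathcal H$ and all $D\in\mathcal D_0(y)$.

Condition (B3) follows from [1, (A2), (A3), (A5)], by activating the arcs of a spanning tree in turn.

Condition (N) is collective: in each direction $y$, only one agent needs $D^iy^i\neq0$. For the greedy policy under (T), it follows from nonsingularity of the matrices $D^i(\theta)$, which is part of [1, (A8)].

Put $\eta_t=\mu_t/\nu_t$ and
$$c_0=\min_iq^i\lambda_{\min}(C^i),\qquad \eta_*=\frac{c_0}{8\,\max_i(q^i)^2\,\max_{i,s,a}|\phi^i(s,a)|^2}.$$

### B. Convergence Proof

*Theorem 1:* Let (B1)–(B4) and (N) hold, with a greedy or Gibbs target policy.

a) *Constant steps.* There are $\nu_*,c,K>0$ such that, for all $X_0$, all $0<\nu\le\nu_*$ and all $0<\mu\le\eta_*\nu$,
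$$E|X_t|^2\le K\big(1+\exp(-c\mu t)|X_0|^2\big),\qquad t\ge0.\tag{6}$$
In particular, the iterates are tight, uniformly in time and in these steps.

b) *Decreasing steps.* Let $\mu_t=\mu(1+t)^{-\alpha}$ and $\nu_t=\nu(1+t)^{-\beta}$, where $\mu,\nu>0$ and $\frac12<\beta<\alpha\le1$. Then $\sup_tE|X_t|^2<\infty$. Almost surely, $e(\Theta_t)\to0$ and $\limsup_t|X_t|\le K$, where $K$ is deterministic and independent of $X_0$.

c) *Limit dynamics.* Suppose also that the policy is Gibbs or that every agent satisfies (T). Let $\mathcal I$ be the union of the bounded solutions of (5) defined on all of $\mathbb R$. Then $\mathcal I$ is nonempty, compact and invariant.

- With the steps in b), almost surely $\operatorname{dist}(\Theta_t,\mathcal I)\to0$ and $W_t-w^*(\Pi\Theta_t)\to0$.
- With constant steps, let $\nu\to0$, $\mu/\nu\to0$, $\nu t_\mu\to\infty$ and $t_\mu/\log(1/\mu)\to\infty$. Then $W_{t_\mu}-w^*(\Pi\Theta_{t_\mu})\to0$ in probability. The processes $\tau\mapsto\Theta_{t_\mu+\lfloor\tau/\mu\rfloor}$ are tight, and every weak limit solves (5). If $\mu t_\mu\to\infty$, then $\operatorname{dist}(\Theta_{t_\mu},\mathcal I)\to0$ in probability.

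We first record some pathwise estimates and prove two lemmas. We may assume that $\eta_t\le\eta_*$ and that $\nu_t$ is small. For decreasing steps this holds after a deterministic time, at which $X_t$ has a deterministic bound. Set
$$y_t=\Pi\Theta_t,\quad e_t=e(\Theta_t),\quad n_t=1+|y_t|+|W_t|+e_t,\quad z_t=y_t-\eta_t\Pi\Lambda W_t.\tag{7}$$

The consensus step fixes $\mathcal H$ and is nonexpansive in the norm $\max_i\max(|\bar\theta^i|,|\tilde\theta^i|)$. The local increments grow at most linearly. On an interval starting at $s$ with $\sum\nu_l\le T$, Gronwall's inequality therefore gives, with $K=K(T)$,
$$n_k\le Kn_s,\qquad|W_k-W_s|\le Kn_s\sum\nu_l,\qquad|\Theta_k-y_s|\le K\Big(e_s+n_s\sum\mu_l\Big).\tag{8}$$

Let $M_k=\Pi\Theta_{k+1}-\Pi\Theta'_k$. By (B2), $E_kM_k=0$. Also $|M_k|\le e(\Theta_k')\le e_k+K\mu_kn_k$. In the variable $z$, the term $h$ cancels from (4):
$$z_{k+1}-z_k=\mu_k\Pi\Lambda D_k^TW_k+M_k+(\eta_k-\eta_{k+1})\Pi\Lambda W_{k+1}.\tag{9}$$

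For a block length $L$, write $\hat D_t=L^{-1}\sum_{k=t}^{t+L-1}D_k$ and $\bar D_t=E_t\hat D_t$. Define $\hat b_t,\bar b_t,\hat C_t,\bar C_t$ in the same way.

*Lemma 2:* The graph $\mathbb D=\{(y,\sigma,D):y\in\mathcal H,\ \sigma\in[0,1],\ D\in\mathcal D_\sigma(y)\}$ is closed. Given $\rho,\varepsilon>0$, for every sufficiently large $L$ there is $\delta>0$ with the following property. If $L\nu_t\le1$ and $\sigma\in(0,1]$ is $\mathcal F_t$-measurable, then
$$\operatorname{dist}\big((\sigma y_t,\sigma,\bar D_t),\mathbb D\big)\le\varepsilon$$
almost surely on the event $\{\sigma|y_t|\le\rho,\ \sigma(e_t+\mu_tn_t)\le\delta\}$.

*Proof:* Fix an agent. Let $(\theta_l,\sigma_l)\to(\theta,\sigma)$. Let $\pi_l$ be laws of $(\zeta,G,u)$ whose $(\zeta,G)$-marginals converge weakly to $\lambda\otimes\operatorname{law}(G)$. Suppose that, under $\pi_l$, the action $u$ maximizes (3) at $(\theta_l,\sigma_l)$ up to an error tending to zero.

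The $\pi_l$ are tight. Since (3) is continuous, every weak limit is carried by the exact maximizers at $(\theta,\sigma)$. Since $D$ is bounded and continuous, all limit points of $\int D\,d\pi_l$ belong to $\mathcal D^i_\sigma(\theta)$. In particular, $\mathbb D$ is closed.

Now average the conditional laws of $(\zeta_k,G_k,u_k)$ given $\mathcal F_t$ over the block. The mean of $D$ under this law is $\bar D^i_t$. By (B1), applied to a countable dense set of test functions, its $(\zeta,G)$-marginal approaches $\lambda\otimes\operatorname{law}(G)$ uniformly as $L\to\infty$. By (8), on the stated event each $u_k$ maximizes (3) at $(\sigma y^i_t,\sigma)$ up to $KL\delta$.

Take $\delta=L^{-2}$. If the assertion failed for arbitrarily large $L$, a convergent subsequence would contradict the preceding paragraph. ■

*Lemma 3:* There are a block length $L$ and a function $V=V(X,\eta)$ such that, for $0<\eta\le\eta_*$,
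$$c(|y|^2+\eta|W|^2+e^2)\le V\le K(|y|^2+\eta|W|^2+e^2),\tag{10}$$
and the following holds. Let $\Delta$ denote the increment from $t$ to $t+L$, and evaluate unindexed quantities at $t$. For small constant steps, and for decreasing steps at all large $t$,
$$E_t\Delta V\le-c\mu n^2+K\mu,\tag{11}$$
$$E_t\Delta|W|^2\le-c\nu|W|^2+K\nu(1+|\Theta|^2),\tag{12}$$
$$E_t\Delta(e^2)\le-\tfrac12p_0e^2+K\mu^2n^2.\tag{13}$$

*Proof:* *Step 1: a separating field.* For a unit vector $y\in\mathcal H$, the set $\mathcal D_0(y)y$ is compact and convex, and it misses zero by (N). Some vector therefore has inner product greater than $2$ with all its elements. Since $\mathbb D$ is closed, the same vector works near $y$.

Glue these vectors by a smooth partition of unity on the sphere, and extend the result positively homogeneously. We obtain a Lipschitz map $U:\mathcal H\to\mathbb R^{Np}$. By compactness there is $\varepsilon\in(0,1)$ such that $\langle U(y),Dy\rangle\ge1$ whenever $|y|=1$, $\sigma\le\varepsilon$ and $\operatorname{dist}((y,\sigma,D),\mathbb D)\le\varepsilon$.

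Fix $L\ge t_0$ and $\delta$ from Lemma 2, with this $\varepsilon$ and $\rho=1$. By (B1), we may take $L$ large enough that also $\langle\bar CW,\Lambda W\rangle\ge\frac34c_0|W|^2$ for all $W$. Constants may now depend on $L$.

If $|y|\ge1/\varepsilon$ and $e+\mu n\le\delta|y|$, Lemma 2 with $\sigma=1/|y|$ gives $\langle U(y),\bar Dy\rangle\ge|y|^2$. Otherwise $|y|\le K(1+e+\mu n)$. In both cases,
$$\langle U(y),\bar Dy\rangle\ge|y|^2-K(1+e^2+\mu^2n^2).\tag{14}$$

*Step 2: block increments.* For now keep $\eta=\eta_t$ in the definition of $z$ at both ends of the block. Within a block, decreasing steps vary by a factor $1+O(1/t)=1+O(\nu)$. From (4) and (8),
$$\begin{aligned}\Delta W&=\nu L(\hat b-\hat Dy-\hat CW)+O(\nu(e+\nu n)),\\ \Delta z&=\mu L\,\Pi\Lambda\hat D^TW+\textstyle\sum_kM_k+O(\mu(e+\nu n)),\\ e_{t+L}&\le\operatorname{dob}(A_{t+L-1}\cdots A_t)\,e+K\mu n.\end{aligned}\tag{15}$$
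Moreover, $|\Delta W|\le K\nu n$ and $|\Delta y|+|\Delta z|\le K(e+\mu n)$.

The first line of (15) and Young's inequality give (12) for small $\nu$. The third line and (B3) give (13), and also $E_t\Delta e\le-p_0e+K\mu n$.

*Step 3: the energy.* Let $\mathcal E=|z|^2+\eta\langle W,\Lambda W\rangle$. Since $z\in\mathcal H$ and $\Lambda$ commutes with $\bar D$, (15) gives
$$E_t\Delta\mathcal E=2\mu L\langle\bar b-\bar CW+\bar D(z-y),\Lambda W\rangle+O(\mu\nu n^2+e^2).$$
Here $z-y=-\eta\Pi\Lambda W$ and $\|\bar D\|\le2\max|\phi|^2$. By the choice of $\eta_*$, we have $|\langle\bar D(z-y),\Lambda W\rangle|\le\frac14c_0|W|^2$. Hence, whatever target actions are chosen,
$$E_t\Delta\mathcal E\le-\tfrac12c_0\mu L|W|^2+K\mu(1+\nu n^2)+Ke^2.\tag{16}$$

*Step 4: the cross term.* We have $|\Delta U(y)|\le K_1e+K\mu n$ for a constant $K_1$. Put
$$J=\langle W,U(y)\rangle+(K_1/p_0)|W|e.$$
The change of $U(y)$ contributes at most $K_1|W|e+K\mu n|W|$ to $\Delta J$. In conditional mean, the contraction of $e$ cancels the first of these terms. Thus (15) yields
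$$E_t\Delta J\le-\nu L\langle\bar Dy,U(y)\rangle+K\nu|y|(1+|W|)+K\mu n|W|+K\nu n(e+\nu n).$$
Multiply by $\eta$, and use (14), $\mu\le\eta_*\nu$ and Young's inequality:
$$\eta E_t\Delta J\le-\tfrac12\mu L|y|^2+K\mu(1+|W|^2+e^2+\nu n^2).\tag{17}$$

*Step 5: combination.* Set
$$V=\mathcal E+\omega_1\eta J+\omega_2e^2.$$
Uniformly in $\eta\le\eta_*$, the energy $\mathcal E$ is comparable to $|y|^2+\eta|W|^2$, and $\eta|J|\le K(|y|^2+\eta|W|^2+e^2)$.

Choose $\omega_1>0$ small enough that (10) holds for any fixed $\omega_2\ge1$, and that half of the negative term in (16) absorbs the $|W|^2$ term from (17). Then choose $\omega_2$ large. By (13),
$$E_t\Delta V\le-c\mu(|y|^2+|W|^2)-e^2+K\mu(1+\nu n^2).$$
For small $\nu$ this is (11). Finally, for decreasing steps, replacing $\eta_t$ by $\eta_{t+L}$ changes $V$ by $O(\eta_t/t)n^2=o(\mu_t)n^2$, because $\beta<1$. This term is absorbed for large $t$. ■

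*Proof of Theorem 1:* a) By (10) and (11), $EV_{t+L}\le(1-c\mu)EV_t+K\mu$. Iteration gives the bound (6) for $\Theta_t$ at multiples of $L$. Substituting it into (12) gives the bound for $W_t$, with a smaller $c$. Estimate (8) covers the remaining times.

b) The same inequalities give $\sup_tEn_t^2<\infty$. For either type of step, (13) now gives
$$Ee_t^2\le K(X_0)\big(\exp(-ct)+\mu_t^2\big).\tag{18}$$
For decreasing steps it follows that
$$\sum_tE(e_t^2+\nu_t^2n_t^2)<\infty.\tag{19}$$
In particular, $e_t\to0$ almost surely.

As a function of $(y,\sqrt\eta W,e)$, the function $V$ is positively homogeneous of degree two. On the unit sphere it is bounded below and Lipschitz, jointly in these variables and $\sqrt\eta$. Hence $|\Delta\sqrt V|\le K(e+\nu n)$.

Write (11) as $E_t\Delta V\le-c\mu_t(V-\rho^2)$, and let $\chi(V)=(\sqrt V-\rho)_+^2$. Direct calculation gives $0\le\chi'\le1$, $\chi'(V)(V-\rho^2)\ge\chi(V)$, and
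$$\chi(V')\le\chi(V)+\chi'(V)(V'-V)+(\sqrt{V'}-\sqrt V)^2.$$
Therefore
$$E_t\Delta\chi(V)\le-c\mu_t\chi(V)+K(e_t^2+\nu_t^2n_t^2).$$

The Robbins–Siegmund theorem [12] says that, if nonnegative adapted sequences satisfy $E_mS_{m+1}\le S_m-a_m+b_m$, then $S_m$ converges and $\sum a_m<\infty$ almost surely on $\{\sum b_m<\infty\}$. With (19) and $\sum\mu_t=\infty$, it gives $\chi(V)\to0$ along block endpoints. So $\limsup|\Theta_t|$ has a deterministic bound along these times.

Apply the same argument to $|W|^2$, using (12) and a larger $\rho$. The blocks at which $|\Theta_t|$ exceeds its limiting bound by one contribute an adapted error that is nonzero only finitely often. This bounds $\limsup|W_t|$, and (8) covers the remaining times.

c) Below, $o(1)$ means almost sure convergence as $s\to\infty$ for decreasing steps. For constant steps it means convergence in probability, uniformly over $s\ge t_\mu/2$, and from (22) onward over $s\ge t_\mu$. At these times $En_s^2\le K$ and $Ee_s^2\le K\mu_s^2$. A *window of length $T$* is the shortest interval $I=[s,s')$ with $\sum_I\nu_k\ge T$. By (8), $\max_I|\Theta_k-y_s|=o(1)$.

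*Averaging.* The $\nu_k$-weighted averages over a window satisfy
$$b_I=b+o(1),\qquad C_I=C+o(1),\qquad\operatorname{dist}\big((y_s,D_I),\operatorname{graph}\mathcal D_1\big)=o(1).\tag{20}$$
To prove the last assertion, fix $\rho,\varepsilon$ and take $L$ from Lemma 2. Replace each $D_k$ by $\bar D_{mL}$, where $mL\le k<(m+1)L$. Apart from an $O(\nu_s)$ term, the error is a bounded multiple of an increment of the martingale $\sum_m\nu_{mL}(\hat D_{mL}-\bar D_{mL})$. For decreasing steps this martingale converges. For constant steps its increment over $I$ has variance $O(\nu)$.

On the event $\max_I|X_k|\le\rho$, Lemma 2 with $\sigma=1$ applies to all complete blocks in $I$, eventually or outside an event of vanishing probability. Since $y_{mL}-y_s=o(1)$, the graph $\mathbb D$ is closed and its values are convex, the assertion follows on letting $\varepsilon\to0$ and then $\rho\to\infty$. The other two assertions follow in the same way from (B1).

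*Fast time scale.* The map $F$ is locally bounded with a closed graph, so $F$ and $w^*$ are continuous. Split a window into $l$ windows of length $T/l$ and apply (20) to each. At their endpoints, $W$ follows the Euler scheme for $\dot W=C(w^*(y_s)-W)$, with total error $o(1)+O(n_s/l)$. Letting $l\to\infty$ gives
$$\max_{s\le k\le s'}\Big|W_k-w^*(y_s)-\exp\Big(-C\sum_{j=s}^{k-1}\nu_j\Big)\big(W_s-w^*(y_s)\big)\Big|=o(1).\tag{21}$$
Apply this on a window preceding a given time, and let its length tend to infinity. Since $C$ is positive definite, we obtain $W_s-w^*(y_s)=o(1)$. A second application of (21) gives
$$\max_I|W_k-w^*(y_s)|=o(1).\tag{22}$$

*Slow time scale.* Use consecutive windows of length one. We have $\sum_IM_k=\eta_s\,o(1)$. For constant steps, this holds because its second moment is $O(\eta^2\nu)$. For decreasing steps, the martingale $\sum M_k/\eta_k$ converges because $\sum\nu_k^2<\infty$, and summation by parts applies. Also $\eta_{s'}/\eta_s\to1$. By (9) and (22),
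$$f_s:=\frac{z_{s'}-z_s}{\sum_I\mu_k}=\Pi\Lambda D_I^Tw^*(y_s)+o(1).$$
By (20), the distance from $(z_s,f_s)$ to the graph of $\mathcal G$ is $o(1)$.

Interpolate $z$ linearly between window endpoints, in the time $\sum\mu_k$. The derivatives $f_s$ are almost surely bounded for decreasing steps, and bounded in mean square for constant steps. On bounded time intervals the interpolations are therefore relatively compact in the first case and tight in the second.

On each window, the distance between the interpolation and $\Theta$ is at most $K(e_s+\eta_sn_s)$. For decreasing steps this tends to zero. For constant steps, its second moments sum to $O(\eta)$ over the $O(1/\eta)$ windows of a bounded time interval.

The map $\mathcal G$ is locally bounded, with a closed graph and convex values. For such a map we have the convergence theorem [13, Sec. 1.4]: if paths converge uniformly, their derivatives converge weakly in $L^1$, and the distance of (path, derivative) from the graph tends to zero almost everywhere, then the limit solves the inclusion. It applies here along subsequences, after a Skorokhod representation in the constant-step case. Hence all limit paths solve (5).

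*The invariant set.* By (N), closedness of $\mathbb D$ and the scaling of $\mathcal D_\sigma$, we have $|F(y)|\ge c|y|$ for large $|y|$. Thus, for $g\in\mathcal G(y)$,
$$\langle y,g\rangle=\langle F(y),\Lambda C^{-1}(b-F(y))\rangle\le K-c|y|^2.$$
All solutions bounded on $\mathbb R$ therefore lie in one ball. Time shifts of solutions starting in a bounded set have subsequences converging to such solutions, as the shifts tend to infinity. Hence $\mathcal I$ is nonempty, compact and invariant, and it attracts bounded sets uniformly.

Apply the path approximation on an interval of slow length $T$ ending at $t$, or at $t_\mu$, and let $T\to\infty$. This proves the two assertions about $\operatorname{dist}(\Theta,\mathcal I)$. ■

### C. Fluid Model and Generic Stability

With every resolution of ties allowed, the fluid model of the slow recursion is
$$\dot y=-\Pi\Lambda D^TC^{-1}Dy,\qquad D\in\mathcal D_0(y),\quad y\in\mathcal H.\tag{23}$$

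*Proposition 1:* Under (B4), all solutions of (23) tend to zero if and only if (N) holds. In that case the origin is globally exponentially stable.

*Proof:* Along solutions, $\frac{d}{d\tau}|y|^2=-2\langle Dy,\Lambda C^{-1}Dy\rangle$. Under (N), compactness and homogeneity give $|Dy|\ge c|y|$. If (N) fails at $y$, then $y$ is a nonzero constant solution. ■

Thus no separate condition on the correlation between shared and task-specific features is needed. We now show that (N) itself almost always holds.

*Theorem 2:* Let an agent's law $\lambda$ satisfy (T) and (P). There is a countable set $\Gamma\subset[0,1)$, depending only on $\lambda$, with the following property. For each $\gamma\in[0,1)\setminus\Gamma$ and each $p\le d$, every $\Phi$ outside a closed Lebesgue-null subset of $\mathbb R^{d\times p}$ has a nonsingular covariance $C^i$ and satisfies
$$D\theta\ne0\qquad\text{for all }\theta\ne0,\ D\in\mathcal D^i_0(\theta).\tag{24}$$

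*Proof:* For $Q\in\mathbb R^d$, let $u_Q(\zeta)$ be the first maximizer of $v^TQ(\cdot,u)$. Define
$$B(Q)(j,u)=\int1_{\{a=u\}}\sum_k\xi(j,k)\,Q(k,u_Q(\zeta))\,d\lambda.$$
By (T), any other choice of maximizers gives the same vector. If $Q_l\to Q$, then $u_{Q_l}(\zeta)$ is eventually a maximizer for $Q$. So $B$ is continuous, by dominated convergence. It is also positively homogeneous.

Put $\Omega=\operatorname{diag}(m(j,u))$ and $r(Q)=\Omega Q-\gamma B(Q)$. Then
$$C^i=\Phi^T\Omega\Phi,\qquad\mathcal D^i_0(\theta)\theta=\{\Phi^Tr(\Phi\theta)\}.$$
The set of $\Phi$ violating (24) is therefore closed. It contains the rank-deficient matrices, which form a null set. For all other matrices $C^i$ is nonsingular.

Since $|B(Q)(j,u)|\le m(j,u)\|Q\|_\infty$, we also have
$$|r(Q)|\ge(1-\gamma)\min m>0\qquad\text{when }\|Q\|_\infty=1.\tag{25}$$

*Step 1: the size of the graph of $B$.* We claim that
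$$\mathcal K=\{(Q,B(Q)):\|Q\|_\infty=1\}$$
has finite $(d-1)$-dimensional Hausdorff measure.

On one facet of the cube, $Q$ lies in an affine space of dimension $d-1$. The sets $\{\ell\in\mathbb R^d:\ell^TQ>0\}$ then form a class of VC dimension at most $d-1$ [14]. By Haussler's theorem [11], for any probability measure $\mathsf P$, such a class is covered by $K(d)\varepsilon^{-(d-1)}$ balls of radius $\varepsilon\le1$ in $L^1(\mathsf P)$, with centers in the class.

Take for $\mathsf P$ the equal mixture of the standard Gaussian law and the laws, under $\lambda$, of the linear forms
$$Q\mapsto v^T[Q(\cdot,u)-Q(\cdot,u')],$$
one for each ordered pair $u\ne u'$.

Suppose the sets of $Q$ and $Q'$ are within $\varepsilon$ in $L^1(\mathsf P)$. The Gaussian component bounds the angle between $Q$ and $Q'$ by $K\varepsilon$, so $|Q-Q'|\le K\varepsilon$. The other components give $\lambda\{u_Q\ne u_{Q'}\}\le K\varepsilon$. Hence $|B(Q)-B(Q')|\le K\varepsilon$. Thus $\mathcal K$ is covered by $K\varepsilon^{-(d-1)}$ balls of radius $K\varepsilon$, which proves the claim.

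*Step 2: the exceptional discount factors.* The closed sets
$$\mathcal K_\gamma=\{(Q,B(Q))\in\mathcal K:Q^T\Omega Q=\gamma\,Q^TB(Q)\}$$
are pairwise disjoint, because $Q^T\Omega Q>0$. By Step 1, only countably many have positive $(d-1)$-dimensional measure. Let $\Gamma$ be the set of the corresponding $\gamma$, and fix $\gamma\notin\Gamma$.

*Step 3: the exceptional features.* Let $\Phi$ have full rank and violate (24). After scaling $\theta$, the vector $Q=\Phi\theta$ satisfies $\|Q\|_\infty=1$ and $\Phi^Tr(Q)=0$. Then $Q^Tr(Q)=0$, so $(Q,B(Q))\in\mathcal K_\gamma$. By taking a countable union, we may restrict to $\|\Phi\|\le\rho$ and $1/\rho\le|\theta|\le\rho$.

Consider those $\Phi$ for which $(Q,B(Q))$ lies within $\varepsilon\le1$ of a given point $(Q_0,B(Q_0))\in\mathcal K_\gamma$. Choose an $\varepsilon$-net of the permitted $\theta$ with at most $K\varepsilon^{-p}$ points. For some net point $\theta_0$,
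$$|\Phi\theta_0-Q_0|\le K\varepsilon,\qquad|\Phi^Tr(Q_0)|\le K\varepsilon.$$

Use an orthonormal basis of $\mathbb R^p$ starting with $\theta_0/|\theta_0|$. The first inequality confines the first column of $\Phi$ to a set of volume $K\varepsilon^d$. By (25), the second confines each other column to a bounded part of a slab of width $K\varepsilon$. The matrices under consideration therefore have outer measure at most
$$K\,\varepsilon^{-p}\,\varepsilon^d\,\varepsilon^{p-1}=K\varepsilon^{d-1}.$$

Since $\gamma\notin\Gamma$, the set $\mathcal K_\gamma$ has covers by such balls with $\sum_l\varepsilon_l^{d-1}$ arbitrarily small. The exceptional matrices form a null set. ■

*Corollary 1:* Let every agent's POMDP be regular, as almost every POMDP with at least two observations is. Let the network satisfy (B2) and (B3). For all discount factors outside a countable set, and all feature matrices in an open set of full measure, every conclusion of Theorem 1 holds. This is true for both target policies, all weights $q^i$, and every division into shared and task-specific parameters. It remains true if the agents must use a common discount factor and a common feature matrix.

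*Proof:* Lemma 1 gives (B1), (T) and (P). Apply Theorem 2 to each agent and discard the finitely many exceptional sets. This gives (B4). It also gives (N), because a nonzero $y\in\mathcal H$ has a nonzero block $y^i$. ■

## VI. Example

We show that the exceptional parameters cannot be ignored. The features are modeled on the example of Tsitsiklis and Van Roy [15].

Take one agent with $q=1$, one state, and two actions with scalar features $1$ and $2$. Let the behavior policy be uniform, $R\equiv1$ and $\gamma=5/6$. Use the Gibbs target policy with $\kappa=1$. Then
$$b=\frac32,\qquad C=\frac52,\qquad D(\theta)=\frac{5}{4(1+\exp\theta)}.$$

Conditions (B1)–(B4), (T) and (P) hold. The function $D(\theta)$ is bounded and never zero, so [1, (A7), (A8)] hold as well. But $\mathcal D_0(1)=\{0\}$, so (N) fails.

Since $\theta D(\theta)<5/4$, the mean ODE satisfies
$$\dot\theta=\tfrac25D(\theta)\big(\tfrac32-\theta D(\theta)\big)>0$$
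everywhere. Every solution tends to $+\infty$.

With one agent, $e_t=M_t=0$, and the martingales used for (20) have bounded increments before multiplication by the steps. For the decreasing steps of Theorem 1 b), the path approximation in the proof of part c) therefore applies to almost every bounded sample path, without using (N). Such a path would yield a solution of the ODE bounded on $[0,\infty)$, and none exists. Hence
$$\sup_t|X_t|=\infty\quad\text{almost surely, from every initial condition.}$$

For constant steps, (6) would likewise yield limit solutions with second moments bounded in time. This contradicts Fatou's lemma, so (6) also fails.
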